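# Universality of Deep Equivariant Networks with Arbitrary Representations and Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep equivariant networks are known to approximate every continuous equivariant map compatible with their separation power, provided that the group is finite, the features are permutation representations and the activation is point-wise. We remove all three restrictions. We allow any group, any finite-dimensional representation and vector-valued activations, and we replace entry-wise separation by *block-wise separation*. For activations of polynomial growth, separation-constrained universality holds at finite depth for every input encoder if and only if the operations of the network have no *polynomial factor*. If the activation acts on blocks of dimension at most $m$, universality is reached $2m-1$ layers after separation stabilizes, and this number is optimal for every $m$. A total depth below four times the dimension of the representation always suffices. The case $m=1$ contains the theorems of Pacini, Petrache, Lepri, Trivedi and Walters. Larger blocks cover norm, grid and spectral activations and gates driven by norms, combined with arbitrary continuous equivariant layers.

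## 1 Introduction

An equivariant architecture usually imposes more constraints than its symmetry requires. The best understood of these concern *separation*: if all networks agree on two inputs, so does every function they approximate. A model is *separation-constrained universal* when there is no further obstruction to approximation.

Shallow models can fail this test (Pacini et al., 2025b). Pacini et al. (2026) showed that depth repairs the failure. They compare inputs through each output entry separately, and prove that once this entry-wise separation stabilizes, one more layer gives universality. Their theorem concerns finite groups, permutation representations and point-wise activations. They leave other representations and nonlinearities as the first open direction of their work.

The restriction excludes steerable models for rotations, which use norm activations, gates and tensor products (Worrall et al., 2017; Thomas et al., 2018; Weiler et al., 2018). It is also essential to the known proof. With a point-wise activation, each output entry carries an ordinary perceptron with biases, and the classical approximation theorem applies to it. A vector feature has no preferred coordinates, and it admits no bias if the group fixes no nonzero vector.

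We extend the theorem to this setting. Our contributions are as follows.

- We introduce *block-wise separation* and prove that block-wise readouts of bounded depth are universal under it (Theorem 1).
- We prove that an architecture containing an admissible activation on blocks of dimension at most $m$ is universal $2m-1$ layers after separation stabilizes, whatever its other layers are (Theorem 2). For features in a representation $W$, depth $2\dim W+2m-1$ always suffices (Corollary 1).
- We show that our condition is necessary among operations of polynomial growth (Theorem 3), and that $2m-1$ cannot be lowered for any $m$ (Theorem 4).

## 2 Related Work

The closest work is Pacini et al. (2026), which builds on the analysis of separation in Pacini et al. (2025a). Earlier, Keriven and Peyré (2019) and Azizian and Lelarge (2021) proved equivariant Stone–Weierstrass theorems for graph networks. These need a class of functions closed under suitable products. For point clouds, universality has been obtained by raising the order of the representations (Dym and Maron, 2021), with explicit order bounds for separation due to Hordan et al. (2026). Another route applies perceptrons to invariant scalars (Villar et al., 2021). Siegel et al. (2026) give approximation rates for specific architectures. Pacini et al. (2024) and Aiello (2026) show that point-wise and piecewise linear activations are severely limited for connected compact groups.

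For scalar activations, non-polynomiality characterizes universality (Leshno et al., 1993). Voigtlaender (2020) gives the corresponding characterization for complex activations, and Ganev et al. (2021) treat radial activations. These results allow arbitrary biases and involve no separation constraint.

Our proof draws on several classical ideas.

- Closed function spaces are described by two-point conditions in Stone (1948) for lattices and in Fell (1961) for operator fields. Baker and Pixley (1975) give an algebraic counterpart.
- De Leeuw and Katznelson (1963) replace multiplication by a single nonlinear function.
- Our ideals, irreducible quotients and mixed differences are adapted from commutator theory (Freese and McKenzie, 1987).
- The Fourier treatment of tempered activations follows Chen and Chen (1995), and the gluing step is in the style of Bishop's theorem (see Machado, 1977).

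To our knowledge, the criterion for vector-valued activations under separation constraints and the optimal depth are new.

## 3 Preliminaries

### 3.1 Groups and Equivariance

Let $G$ be any group, and let $V$ and $W\neq0$ be finite-dimensional real representations. We write $\mathcal C_G(V,W)$ for the continuous equivariant maps, with the topology of uniform convergence on compact sets. We fix a decomposition
$$W=\bigoplus_{x\in X}W_x,\qquad m:=\max_{x\in X}\dim W_x,$$
into finitely many subspaces that are permuted by $G$. We call them *blocks* and write $\pi_x$ for the projections. We also fix an inner product, not necessarily invariant, that makes the blocks orthogonal.

The decomposition with one block is always available. A permutation representation $\mathbb R^X$ has a decomposition with $m=1$.

### 3.2 Operations, Neural Spaces & Equivariant Neural Networks

We treat linear layers and activations together. Fix an integer $q\ge1$.

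**Definition 1 (Operations).** An *operation* is a continuous equivariant map $\tau:W^q\to W$, which may ignore some of its arguments. It is *block-wise* if there are maps $\tau_x:W_x^q\to W_x$ with
$$\pi_x\tau(u_1,\dots,u_q)=\tau_x(\pi_xu_1,\dots,\pi_xu_q)\quad\text{for all }x\in X.$$
A set of operations is *tempered* if, for some integer $p\ge1$, each member satisfies a bound $|\tau(u)|\le c_\tau(1+|u|)^p$.

**Definition 2 (Neural Spaces).** Let $\Sigma$ be a set of operations. Let $\mathcal E\subseteq\mathcal C_G(V,W)$ be a linear subspace, called the *encoder space*. Put
$$\mathcal N^0:=\mathcal E,\qquad \mathcal N^{d+1}:=\operatorname{Span}\big(\mathcal N^d\cup\{\tau(f_1,\dots,f_q):\tau\in\Sigma,\ f_i\in\mathcal N^d\}\big).$$

The encoder space stands for any initial layers. The span expresses that there are arbitrarily many channels, mixed by real weights. The term $\mathcal N^d$ provides skip connections.

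**Example 1.** Let $M$ be a space of equivariant affine maps of $W$ containing the identity, and let $\sigma:W\to W$ be an equivariant activation. The usual architecture corresponds to $\Sigma=\{\phi\circ\sigma:\phi\in M\}$. Tensor products and attention are further operations with $q=2$ and $q=3$. For $n$ points carrying spherical features of degree at most $L$, we may take the irreducible features at each point as blocks. Then $m=2L+1$, independently of $n$.

### 3.3 Universality Classes and Separation

**Definition 3 (Universality Classes).** The *universality class* $\mathcal U^d=\mathcal U^d_\Sigma(\mathcal E)$ is the closure of $\mathcal N^d$ in $\mathcal C_G(V,W)$.

For $W=\mathbb R^X$ and a family $\mathcal U$, let $\rho_x$ be the set of pairs $(v,w)$ such that $\pi_xf(v)=\pi_xf(w)$ for all $f\in\mathcal U$. The *entry-wise separation* of $\mathcal U$ is $\bar\rho=(\rho_x)_{x\in X}$. We write $\mathcal C_{\bar\rho}$ for the continuous equivariant maps whose $x$-th entry respects $\rho_x$ for every $x$.

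**Prior Work.** Let $G$ be finite and $W=\mathbb R^X$. Consider networks on permutation representations, with all invariant biases and a continuous non-polynomial point-wise activation. Pacini et al. (2026) prove the following.

1. If the last layer is a convolution of width one, the universality class is $\mathcal C_{\bar\rho}$ (their Theorem 3). For $|X|=1$ this is their Theorem 1.
2. Suppose that the network ends with $d$ copies of a layer space containing the identity. If $\bar\rho$ is the same for $d$ and $d+1$ copies, then the class with $d+1$ copies is $\mathcal C_{\bar\rho}$ (their Theorem 2).
3. This happens for all sufficiently large $d$ (their Corollary 1). No bound on $d$ is given.

## 4 Separation and Non-polynomiality for Vector-valued Activations

Both notions used in these results need to be extended. Proofs omitted from Sections 4 and 5 are in the Appendix.

### 4.1 Block-wise Separation

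Entry-wise separation is inadequate for a vector-valued activation, even on a permutation representation.

**Example 2 (Norm activation).** Let $G=S_n$ act on $W=\mathbb R^n$, with $n\ge2$, and let $V=W^s$. Let $\mathcal E$ be spanned by the maps $v\mapsto v_i$, and let $\Sigma$ consist of $u\mapsto u/(1+|u|)$. The entry-wise cube of $v_1$ is equivariant and respects the entry-wise separation of every $\mathcal U^d$. It belongs to no $\mathcal U^d$, because every network satisfies $f(v)\in\operatorname{Span}(v_1,\dots,v_s)$.

The missed constraint is a linear relation among the output coordinates. We therefore record all linear relations between two blocks.

**Definition 4 (Block-wise Separation).** A *site* is a pair $\omega=(v,x)\in V\times X$, and $f(\omega):=\pi_xf(v)$. For a linear space $\mathcal U$ of maps and sites $\omega=(v,x)$, $\omega'=(w,y)$, set
$$\mathcal U(\omega,\omega'):=\{(f(\omega),f(\omega')):f\in\mathcal U\}\subseteq W_x\times W_y.$$
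The *block-wise separation* $\hat\rho=\hat\rho(\mathcal U)$ is the family of these subspaces. The maps respecting it form the space
$$\mathcal C_{\hat\rho}:=\{h\in\mathcal C(V,W):(h(\omega),h(\omega'))\in\mathcal U(\omega,\omega')\text{ for all }\omega,\omega'\}.$$
We call $\mathcal U$ **block-wise separation universal** if $\mathcal U=\mathcal C_{\hat\rho}$.

By duality, $h\in\mathcal C_{\hat\rho}$ means the following. Whenever $\xi\in W_x$ and $\eta\in W_y$ satisfy $\langle\xi,f(v)\rangle=\langle\eta,f(w)\rangle$ for all $f\in\mathcal U$, the same equality holds for $h$.

Always $\mathcal U\subseteq\mathcal C_{\hat\rho}$, and taking the closure of $\mathcal U$ does not change $\hat\rho$. Equivariance relates the two sites $(v,x)$ and $(gv,gx)$, so $\mathcal C_{\hat\rho}\subseteq\mathcal C_G(V,W)$ when $\mathcal U$ consists of equivariant maps.

### 4.2 Polynomial Factors

A vector-valued activation can be non-polynomial and still act polynomially on part of the space. The next definition makes this precise.

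Fix a set $\Sigma_0$ of operations. An *algebra* is a real vector space $A$ with maps $\tau:A^q\to A$ indexed by $\Sigma_0$. A *subalgebra* is a linear subspace $S$ with $\tau(S^q)\subseteq S$ for all $\tau$. An *ideal* of $S$ is a linear subspace $I\subseteq S$ such that
$$\tau(u+a)-\tau(u)\in I\qquad\text{for all }\tau\in\Sigma_0,\ u\in S^q,\ a\in I^q.$$
The quotient $S/I$ is then an algebra. Sums and intersections of ideals are ideals, and products of algebras are algebras.

**Definition 5 (Polynomial Factors and Admissibility).** A *polynomial factor* of a finite-dimensional algebra is a triple $(S,I,J)$, where $S$ is a subalgebra and $J\subsetneq I$ are ideals of $S$, such that
$$I^q\to S/J,\qquad a\mapsto\tau(u+a)+J$$
is a polynomial map for every $\tau$ and every $u\in S^q$.

A set $\Sigma_0$ of block-wise operations is **admissible** if it is tempered and no block $W_x$, with the operations $\tau_x$, has a polynomial factor.

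On a block of dimension one, the last condition says that some operation is not a polynomial. It is also easy to check for the usual steerable activations.

**Proposition 1.** A block $W_x$ has no polynomial factor in either of the following cases.

1. For each nonzero $a\in W_x$ there is $\tau\in\Sigma_0$ with one argument such that $t\mapsto\langle a,\tau_x(ta)\rangle$ is not a polynomial. This covers:
   - norm activations $u\mapsto s(|u|)u$, when $t\mapsto s(|t|)t$ is not a polynomial;
   - grid activations $u\mapsto B^\top s(Bu)$, with $B$ injective and $s(t)=\tanh t$ or $s(t)=\operatorname{ReLU}(t-1)$ applied entry-wise;
   - the spectral activation $U\mapsto\tanh U$ on symmetric matrices.
2. $W_x=\mathbb R\oplus E$, and the operations include the maps sending $(\alpha,u)$ to
$$(1,0),\qquad(|u|^2,0),\qquad(s(\alpha),0),\qquad(0,s(\alpha)u),$$
where $s$ is not a polynomial. These are a bias, a squared norm, a scalar activation and a gate.

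## 5 Universality of Equivariant Neural Networks

### 5.1 Block-wise Separation Constrained Universality

We begin with readouts that use only block-wise operations.

**Theorem 1.** Let $\Sigma_0$ be admissible and let $\mathcal E$ be an encoder space.

1. If every $\mathcal E(\omega,\omega')$ is a subalgebra of the corresponding product $W_x\times W_y$, then
$$\mathcal U^{2m-1}_{\Sigma_0}(\mathcal E)=\mathcal C_{\hat\rho(\mathcal E)}.$$
2. For any $\mathcal E$, the class $\mathcal U^d_{\Sigma_0}(\mathcal E)$ is block-wise separation universal for all $d\ge4m-1$.

The proof is an induction on the dimension $r$ of the quotients of the target algebra. With $r-1$ layers we build features whose linear relations identify an irreducible quotient. With $r$ more layers, Fourier multipliers in weight space provide a partition of unity on the set of these quotients. Neither biases nor products of features are assumed.

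Our main theorem follows. The operations outside $\Sigma_0$ are only required to be continuous and equivariant.

**Theorem 2.** Let $\Sigma$ be a set of operations containing an admissible set $\Sigma_0$, let $\mathcal E$ be any encoder space, and write $\mathcal U^d=\mathcal U^d_\Sigma(\mathcal E)$. Suppose that
$$\hat\rho:=\hat\rho(\mathcal U^d)=\hat\rho(\mathcal U^{d+1}).$$
Then $\mathcal C_{\hat\rho}\subseteq\mathcal U^{d+2m-1}$. In particular, if the separation is still $\hat\rho$ at depth $d+2m-1$, then
$$\mathcal U^{d+2m-1}=\mathcal C_{\hat\rho}.$$

*Proof.* Each $\tau\in\Sigma_0$ maps $\mathcal N^d(\omega,\omega')^q$ into $\mathcal N^{d+1}(\omega,\omega')$, which equals $\mathcal N^d(\omega,\omega')$ by hypothesis. Theorem 1 with encoder space $\mathcal N^d$ gives
$$\mathcal C_{\hat\rho}=\mathcal U^{2m-1}_{\Sigma_0}(\mathcal N^d)\subseteq\mathcal U^{d+2m-1}.$$
The last claim holds because every class respects its own separation. ∎

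**Corollary 1.** Let $\Sigma$ contain an admissible set, and let $\mathcal E$ be any encoder space. For $d\ge2\dim W+2m-1$, the class $\mathcal U^d$ is block-wise separation universal and independent of $d$.

*Proof.* Fix $v,w\in V$ and put $R_d=\{(f(v),f(w)):f\in\mathcal N^d\}\subseteq W\times W$. Then
$$R_{d+1}=\operatorname{Span}\Big(R_d\cup\bigcup_{\tau\in\Sigma}\tau(R_d^q)\Big).\tag{1}$$
This increasing chain is constant from its first repetition, hence from $d=2\dim W$ on. The spaces $R_d$ determine $\hat\rho(\mathcal U^d)$, so Theorem 2 applies at every depth $d\ge2\dim W$. ∎

For point clouds with norm activations on features of degree at most $L$, universality thus comes $4L+1$ layers after stabilization, for any number of points. We can also determine the class in Example 2.

**Proposition 2.** In Example 2, $\mathcal U^d=\mathcal C_{O(n)}(V,W)$ for every $s$ and every $d\ge4n-1$.

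**Remark 1 (The point-wise case).** We recover all three statements under Prior Work, with no growth assumption on $\sigma$.

Let $\mathcal V^d$ be the class of Pacini et al. (2026) with $d$ final copies of $M\ni\operatorname{id}$. It contains the constant indicator functions of the orbits in $X$. The class $\mathcal V^{d+1}$ is the closed span of the maps $\phi\circ\sigma\circ f$, with $\phi\in M$ and $f\in\mathcal V^d$.

The functions $t\mapsto\sigma(at+b)$ span a dense subspace of $\mathcal C(\mathbb R)$ (Leshno et al., 1993). Hence $\mathcal V^{d+1}$ contains both $f$ and $\tanh\circ f$ for every $f\in\mathcal V^d$. Therefore $\mathcal V^d=\mathcal U^d_\Sigma(\mathcal V^0)$ for
$$\Sigma=\{\phi\circ\sigma:\phi\in M\}\cup\{\tanh\},$$
and $\{\tanh\}$ is admissible with $m=1$.

Because of the constants, $\mathcal V^d((v,x),(w,y))$ is either $\mathbb R^2$ or the diagonal. It is the diagonal exactly when $y=gx$ and $(v,g^{-1}w)\in\rho_x$ for some $g\in G$. So $\hat\rho$ and $\bar\rho$ determine each other, and $\mathcal C_{\hat\rho}=\mathcal C_{\bar\rho}$. Both subspaces are subalgebras, and $2m-1=1$. Theorem 1 and Theorem 2 now give Prior Work 1 and 2. Corollary 1 gives Prior Work 3 with the explicit depth $2|X|+1$.

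### 5.2 Optimality

The absence of polynomial factors is exactly the right condition.

**Theorem 3.** Let $\Sigma$ be a tempered set of operations, and regard $W$ as one block. The following are equivalent.

1. The algebra $(W,\Sigma)$ has no polynomial factor.
2. For every $V$ and $\mathcal E$, the class $\mathcal U^d_\Sigma(\mathcal E)$ is block-wise separation universal for all $d\ge4\dim W-1$.
3. For every $V$ and $\mathcal E$, it is block-wise separation universal for some $d$.

For example, let $G$ be compact and $W=\mathbb R\oplus E$, where $E\ne0$ has no nonzero invariant vector. Let $\Sigma$ consist of the equivariant affine maps and the gate $(\alpha,u)\mapsto(s(\alpha),s(\alpha)u)$, with $s=\tanh$. Then $(W,0\oplus E,0)$ is a polynomial factor, so condition 3 fails. By Proposition 1, adding an invariant squared norm and the two components of the gate as operations restores it.

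The number of extra layers is also exact.

**Theorem 4.** For every $m\ge1$ there are an admissible set $\Sigma$ on a single block of dimension $m$ and an encoder space $\mathcal E$ such that $\hat\rho=\hat\rho(\mathcal U^d)$ is the same for all $d\ge0$, but $\mathcal U^{2m-2}\ne\mathcal C_{\hat\rho}$.

**Remark 2 (Growth).** Temperedness cannot be dropped. Take $V=W=\mathbb C$, the trivial group and $\Sigma=\{\exp\}$. The only subalgebras are $\mathbb R$ and $\mathbb C$, and neither has a proper nonzero ideal, so there is no polynomial factor. The complex affine encoders take arbitrary values at two distinct points, so $\mathcal C_{\hat\rho}=\mathcal C(\mathbb C,\mathbb C)$. Yet every $\mathcal U^d$ consists of holomorphic maps. This is the obstruction studied by Voigtlaender (2020).

## 6 Limitations

Our results bound depth, but give no bound on the number of channels or the size of the weights. Skip connections are part of the model. They are redundant in the setting of Remark 1, but we do not claim this for every activation.

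Theorem 3 quantifies over all encoders, and a particular encoder may yield universality despite a polynomial factor. Theorem 4 is a worst-case statement, so common activations may need fewer layers. We do not classify vector-valued activations of faster than polynomial growth.

## 7 Conclusions

The principle that depth turns separation into approximation holds for all groups and all finite-dimensional representations. The relevant constraints are the linear relations between two output blocks. Among operations of polynomial growth, the principle holds for every encoder exactly when there is no polynomial factor. For blocks of dimension $m$, the single extra layer of the point-wise theory becomes $2m-1$ layers, and no smaller number works in general.

## Appendix A: Algebras without Polynomial Factors

**Lemma 1.** If finite-dimensional algebras $A$ and $B$ have no polynomial factor, then neither does $A\times B$.

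*Proof.* Let $(S,I,J)$ be a polynomial factor of $A\times B$. Its image under either projection $\pi$ satisfies all the conditions for a polynomial factor, except possibly $\pi J\ne\pi I$. Hence $\pi_AJ=\pi_AI$.

By counting dimensions, $J':=J\cap\ker\pi_A$ is strictly contained in $I':=I\cap\ker\pi_A$. For $a\in(I')^q$ the difference $\tau(u+a)-\tau(u)$ lies in $I'$, and $I'/J'$ embeds in $S/J$. So $(S,I',J')$ is again a polynomial factor. Since $\pi_B$ is injective on $I'$, the image of this triple is a polynomial factor of $B$, a contradiction. ∎

We use the mixed difference
$$\Delta\tau(u;a,b):=\tau(u+a+b)-\tau(u+a)-\tau(u+b)+\tau(u).$$
For ideals $I$ and $J$ of any algebra, grouping the terms in two ways gives
$$\Delta\tau(u;a,b)\in I\cap J\qquad(a\in I^q,\ b\in J^q).\tag{2}$$
Now let $Q$ be a subspace of a finite-dimensional algebra with continuous operations. If $\Delta\tau(u;a,b)\in Q$ for all $a,b\in I^q$, then $a\mapsto\tau(u+a)+Q$ is affine on $I^q$, because continuous additive maps are linear.

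The next lemma says that angles between ideals are bounded below, uniformly over all subalgebras.

**Lemma 2.** Let $A$ be a finite-dimensional Euclidean algebra with continuous operations and no polynomial factor. There is a constant $c_A$ such that
$$\operatorname{dist}\Big(a,\bigcap_\alpha I_\alpha\Big)\le c_A\sup_\alpha\operatorname{dist}(a,I_\alpha)$$
for every subalgebra $R$, every nonempty family $(I_\alpha)$ of ideals of $R$, and every $a\in A$.

*Proof.* Any such intersection equals the intersection of at most $\dim A+1$ members. By iteration, it suffices to treat two ideals.

If the claim fails, there are subalgebras $R_\ell$ with ideals $I_\ell,J_\ell$, and unit vectors $a_\ell\perp Q_\ell:=I_\ell\cap J_\ell$ whose distances to $I_\ell$ and $J_\ell$ tend to zero. Pass to a subsequence along which $a_\ell\to a$ and the four subspaces converge to $R,I,J,Q$. By continuity, $R$ is a subalgebra and $I,J,Q$ are ideals of it. We have $a\in I\cap J$ and $a\perp Q$, so $Q\subsetneq I\cap J$.

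Taking limits in (2) gives $\Delta\tau(u;b,b')\in Q$ for all $u\in R^q$, $b\in I^q$ and $b'\in J^q$. Thus $(R,I\cap J,Q)$ is a polynomial factor, a contradiction. ∎

*Proof of Proposition 1.* (1) Given a polynomial factor $(S,I,J)$, choose a nonzero $a\in I\cap J^\perp$. Then $t\mapsto\langle a,\tau_x(ta)\rangle$ is a polynomial for every $\tau$ with one argument, contrary to the hypothesis.

For norm activations, this function is a rescaling of $s(|t|)t$. For the two examples with $\tanh$, it is bounded and nonconstant. For the shifted ReLU, it vanishes near zero but not identically.

(2) Every subalgebra contains $(1,0)$, so it has the form $S=\mathbb R\oplus E'$. Let $I$ be a nonzero ideal and $0\ne(\alpha,u)\in I$. Either $u=0$, or $(|u|^2,0)$ is a nonzero element of $I$. In both cases $\mathbb R\oplus0\subseteq I$.

The gate then gives $(0,(s(\beta)-s(0))u')\in I$ for all $\beta\in\mathbb R$ and $u'\in E'$, so $I=S$. The only candidate for a polynomial factor is $(S,S,0)$, and the scalar activation excludes it. ∎

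## Appendix B: Universality of Block-wise Readouts

We prove Theorem 1. The group plays no role in this appendix. Until the last paragraph we assume the hypothesis of part 1.

Fix a nonempty compact set $K\subseteq V$. Let $\mathcal A$ be the separable Banach space of continuous maps $h:K\to W$ satisfying
$$(h(\omega),h(\omega'))\in\mathcal E(\omega,\omega')\quad\text{for all }\omega,\omega'\in K\times X,$$
with the supremum norm. By hypothesis, $\mathcal A$ is an algebra under the operations applied at each input, and these operations are continuous. Let $\mathcal F_j\subseteq\mathcal A$ be the closure of $\mathcal N^j|_K$. Our goal is $\mathcal F_{2m-1}=\mathcal A$.

Choose $g_1,g_2,\dots\in\mathcal F_0$ with $\sum_j\|g_j\|<\infty$ whose span $\mathcal G$ is dense in $\mathcal F_0$. Subspaces of a finite-dimensional space are closed, so:

> **(I)** Each $h\in\mathcal A$ agrees with some element of $\mathcal G$ at any two prescribed sites.

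A *quotient* will mean an algebra $T=\mathcal A/\mathcal J$, where $\mathcal J$ is a closed ideal of finite codimension. We write $\bar h$ for the class of $h$ in $T$.

### B.1 The rank of a functional

Let $\Lambda_k$ be the set of functionals on $\mathcal A$ of the form
$$\lambda(h)=\sum_{i=1}^k\langle\xi_i,h(v_i)\rangle,\qquad v_i\in K,\quad\xi_i\in W,\quad\sum_i|\xi_i|\le1.$$
These have norm at most one, and $\Lambda_k$ is compact and metrizable in the weak-$*$ topology.

Let $\mathcal J_\lambda$ be the largest ideal contained in $\ker\lambda$. It contains all maps vanishing at $v_1,\dots,v_k$, so $T_\lambda:=\mathcal A/\mathcal J_\lambda$ is a quotient. Its dimension is the *rank* of $\lambda$. For positive rank, let $I_\lambda$ be the intersection of all nonzero ideals of $T_\lambda$. We call $\lambda$ *irreducible* if $I_\lambda\ne0$.

The algebra $T_\lambda$ is a quotient of a subalgebra of $W^k$, and $W^k$ has no polynomial factor by Lemma 1. Hence:

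> **(NP)** For each nonzero ideal $I$ of $T_\lambda$, some map $I^q\ni a\mapsto\tau(u+a)$, with $u\in T_\lambda^q$, is not a polynomial.

**Lemma 3.**

(a) If $\lambda_\ell\to\lambda$ in $\Lambda_k$, $h_\ell\to h$ in $\mathcal A$ and $h_\ell\in\mathcal J_{\lambda_\ell}$, then $h\in\mathcal J_\lambda$. Moreover, the functionals of rank at most $r$ form a closed subset of $\Lambda_k$.

(b) If $\lambda$ is irreducible, then $\mathcal G\to T_\lambda$ is surjective.

(c) If $\lambda$ and $\mu$ are irreducible and $\mathcal J_\lambda\cap\mathcal G=\mathcal J_\mu\cap\mathcal G$, then $\mathcal J_\lambda=\mathcal J_\mu$.

*Proof.* (a) The set $\{h:\operatorname{dist}(h,\mathcal J_{\lambda_\ell})\to0\}$ is an ideal, by continuity of the operations. It lies in $\ker\lambda$, hence in $\mathcal J_\lambda$.

If all $\lambda_\ell$ have rank at most $r$, every subspace of dimension $r+1$ contains unit vectors $h_\ell\in\mathcal J_{\lambda_\ell}$. Passing to a subsequence shows that it contains a unit vector of $\mathcal J_\lambda$. So $\lambda$ has rank at most $r$.

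(b) Let $\mathcal I,\mathcal I'$ be ideals of $\mathcal A$ with $\mathcal I\cap\mathcal I'\subseteq\mathcal J_\lambda$. We claim that one of them lies in $\mathcal J_\lambda$. Otherwise, both their images in $T_\lambda$ contain $I_\lambda$. Then (2) gives $\Delta\tau(u;a,b)=0$ in $T_\lambda$ for all $a,b\in I_\lambda^q$, contradicting (NP).

Apply the claim repeatedly to the finitely many ideals $\{h:\pi_xh(v_i)=0\}$, whose intersection lies in $\mathcal J_\lambda$. We obtain a site $\omega_\lambda$ such that $h(\omega_\lambda)=0$ implies $h\in\mathcal J_\lambda$. Surjectivity follows from (I).

(c) Given $h\in\mathcal A$, choose $g\in\mathcal G$ agreeing with it at $\omega_\lambda$ and $\omega_\mu$. Then $h-g\in\mathcal J_\lambda\cap\mathcal J_\mu$. So $h$ belongs to one of these ideals exactly when it belongs to the other. ∎

### B.2 Networks in one variable

Define linear spaces of maps $\mathcal A\to\mathcal A$ by
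$$\mathcal P_0:=\{z\mapsto sz+f:s\in\mathbb R,\ f\in\mathcal F_0\},$$
$$\mathcal P_{j+1}:=\operatorname{Span}\big(\mathcal P_j\cup\{\tau(N_1,\dots,N_q):\tau\in\Sigma_0,\ N_i\in\mathcal P_j\}\big).$$
By induction, each $N\in\mathcal P_j$ is continuous and satisfies
$$\|N(z)\|\le c_N(1+\|z\|)^{p^j},\qquad N(\mathcal F_i)\subseteq\mathcal F_{i+j},\qquad N\circ\mathcal P_i\subseteq\mathcal P_{i+j}.$$
On every quotient it induces a continuous map $\bar N$ with the same growth exponent. We write $z^{(i)}$ for the $q$-tuple with $z$ in position $i$ and zeros elsewhere.

**Lemma 4.** Let $\lambda$ be irreducible of rank $r$, and write $T=T_\lambda$ and $I=I_\lambda$. Let $\xi\in T^*$ be nonzero on $I$.

(a) For every nonzero $a\in T$ there is $N\in\mathcal P_{r-1}$ such that $\xi\circ\bar N$ is not invariant under translations by $\mathbb Ra$.

(b) There is $N\in\mathcal P_r$ such that $\xi\circ\bar N$ is non-polynomial on some coset of $I$.

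*Proof.* By Lemma 3(b), every constant map on $T$ is induced by an element of $\mathcal P_0$.

(a) Let $A_j$ be the set of $a\in T$ such that $\xi\circ\bar N$ is invariant under $\mathbb Ra$ for all $N\in\mathcal P_j$. These are decreasing subspaces, and $A_0=\ker\xi$ has dimension $r-1$.

Suppose that $A_j=A_{j+1}$, and let $a\in A_j$. For $N\in\mathcal P_j$, $u\in T^q$, $w\in T$ and $s\in\mathbb R$, the map
$$z\mapsto\bar N\big(w+s(\tau(u+z^{(i)})-\tau(u))\big)$$
is induced by an element of $\mathcal P_{j+1}$. Applying $\xi$ and comparing $z=a$ with $z=0$ shows that $\tau(u+a^{(i)})-\tau(u)\in A_j$. Changing one argument at a time, we see that $A_j$ is an ideal. It does not contain $I$, so it is zero.

Thus the dimension drops at each step until it reaches zero, and $A_{r-1}=0$.

(b) Let $L_j\subseteq T^*$ be the space of $\theta$ such that $\theta\circ\bar N$ is polynomial on every coset of $I$, for all $N\in\mathcal P_j$. Let $B_j\subseteq T$ be its annihilator. The spaces $B_j$ increase. They lie in $I$, since each $\bar N$ maps cosets of $I$ into cosets of $I$.

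If $B_1=0$, each map $I^q\ni a\mapsto\tau(u+a)$ is a polynomial in each argument separately, of degree at most $p$ by temperedness. By interpolation it is then a polynomial, contradicting (NP). So $B_1\ne0$.

Suppose that $B_j=B_{j+1}$ for some $j\ge1$, and take $\theta\in L_j=L_{j+1}$. For $N\in\mathcal P_j$, the functions
$$z\mapsto\theta\big(\tau(u+s\bar N(z)^{(i)})\big)$$
are polynomials of degree at most $p^{j+1}$ on every coset of $I$. This property is preserved by linear combinations and pointwise limits. We may therefore replace $\tau$ by a mollification $\tau_\varepsilon$ on $T^q$ and differentiate at $s=0$. This gives $\theta\circ\partial_i\tau_\varepsilon(u)\in L_j$, where $\partial_i$ is the derivative in the $i$-th argument.

Hence every $\partial_i\tau_\varepsilon(u)$ preserves $B_j$. Integrating along segments and letting $\varepsilon\to0$ shows that $B_j$ is an ideal, so $B_j=I$.

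It follows that $\dim B_j\ge\min(j,\dim I)$. Thus $B_r=I$, and $\xi\notin L_r$. ∎

Next we linearize part (a) by Gaussian integration by parts. The operations need not be differentiable.

**Lemma 5.** There are elements $b_{N,j}\in\mathcal F_{r-1}$, for $N\in\mathcal P_{r-1}$ and $j\ge1$, such that $b_{\operatorname{id},j}=g_j$ and the following hold.

(a) On every quotient $T$ there are linear maps $H_N:T\to T$ with $\bar b_{N,j}=H_N\bar g_j$ for all $j$.

(b) In the setting of Lemma 4, the functionals $\xi\circ H_N$, for $N\in\mathcal P_{r-1}$, span $T^*$.

*Proof.* Let $\gamma_j$ be independent standard Gaussians and put $U=\sum_j\gamma_jg_j\in\mathcal F_0$. All moments of $\|U\|$ are finite. So the Bochner integral
$$b_{N,j}:=\mathbb E[\gamma_jN(U)]$$
exists and lies in $\mathcal F_{r-1}$. For $N=\operatorname{id}$ it equals $g_j$.

(a) Fix an inner product on $T$. Let $\Gamma=\sum_j\bar g_j\bar g_j^\top$ be the covariance of $\bar U$, with pseudo-inverse $\Gamma^+$. The centered variable $\gamma_j-\langle\Gamma^+\bar g_j,\bar U\rangle$ is jointly Gaussian with $\bar U$ and uncorrelated with it, hence independent of it. So we may take
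$$H_Na:=\mathbb E\big[\langle\Gamma^+a,\bar U\rangle\,\bar N(\bar U)\big].$$

(b) Here $\Gamma$ is invertible, by Lemma 3(b). Differentiating the Gaussian density shows that $H_N$ is the derivative at zero of $u\mapsto\mathbb E\,\bar N(u+\bar U)$.

Suppose that $\xi(H_Na)=0$ for all $N\in\mathcal P_{r-1}$. Replacing $N$ by $N(\cdot+f)$, with $f\in\mathcal F_0$, shows that $u\mapsto\mathbb E\,\xi(\bar N(u+\bar U))$ is invariant under $\mathbb Ra$. Convolution with a Gaussian is injective on tempered distributions, since its Fourier transform has no zeros. So every $\xi\circ\bar N$ is invariant under $\mathbb Ra$, and Lemma 4(a) gives $a=0$. ∎

### B.3 Localized networks

Fix $r,k\ge1$, and define:

- $Z$, the compact set of $\lambda\in\Lambda_k$ of rank at most $r$;
- $D\subseteq Z$, the set of irreducible functionals of rank exactly $r$;
- $D_n$, for $n\ge r$, the set of $\lambda\in D$ such that $\bar g_1,\dots,\bar g_n$ span $T_\lambda$.

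By Lemma 3(b), the sets $D_n$ increase to $D$. For $\lambda\in D$ put
$$y_n(\lambda):=\Big\{c\in\mathbb R^n:\sum_{j\le n}c_jg_j\in\mathcal J_\lambda\Big\}.$$
This subspace has dimension at least $n-r$, with equality exactly on $D_n$. So $y_n$ maps $D_n$ into the Grassmannian $\mathrm{Gr}_n$ of subspaces of $\mathbb R^n$ of codimension $r$.

If $\lambda_\ell\in D$ converge to $\lambda\in D_n$, then every subsequential limit of $y_n(\lambda_\ell)$ lies in $y_n(\lambda)$, by Lemma 3(a). Comparing dimensions shows that $D_n$ is relatively open in $D$ and that $y_n$ is continuous on $D_n$.

**Lemma 6.** There are linear subspaces $\mathcal K_n\subseteq\mathcal F_{2r-1}$, for $n\ge r$, with the following properties.

(a) If $f\in\mathcal K_n$ and $\lambda\in Z\setminus D_n$, then $\lambda(f)=0$.

(b) For $f\in\mathcal K_n$ and smooth $\phi:\mathrm{Gr}_n\to\mathbb R$, there is $f^\phi\in\mathcal K_n$ with $\lambda(f^\phi)=\phi(y_n(\lambda))\,\lambda(f)$ for all $\lambda\in D_n$.

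(c) For $\lambda\in D_n$, the image of $\mathcal K_n$ in $T_\lambda$ contains $I_\lambda$.

(d) If $n'>n$, then $\mathcal K_n$ lies in the closure of $\mathcal K_{n'}$.

*Proof.* Let $O_n\subseteq\mathbb R^{r\times n}$ be the open set of matrices of rank $r$. For $\chi\in C_c^\infty(O_n;\mathbb C)$, let $\kappa$ be the Schwartz function with $\int\kappa(t)e^{\mathrm i\langle\zeta,t\rangle}dt=\chi(\zeta)$. Let $\mathcal K_n$ be the span of all elements
$$f=\int_{\mathbb R^{r\times n}}\operatorname{Re}\kappa(t)\;N\Big(\sum_{i\le r,\ j\le n}t_{ij}\,b_{N_i,j}\Big)\,dt,\tag{3}$$
where $\chi$ is as above, $N\in\mathcal P_r$ and $N_1,\dots,N_r\in\mathcal P_{r-1}$. The integral converges because $N$ has polynomial growth. It lies in $\mathcal F_{2r-1}$ because the argument of $N$ lies in $\mathcal F_{r-1}$. For (a), (b) and (d), it suffices to treat elements of the form (3).

Let $T$ be a quotient, and let $\nu$ be the image of the complex measure $\kappa(t)\,dt$ under $t\mapsto\sum t_{ij}\bar b_{N_i,j}$. Then $\bar f=\operatorname{Re}\int_T\bar N\,d\nu$. The measure $\nu$ is determined by its Fourier transform,
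$$\int_Te^{\mathrm i\xi(a)}d\nu(a)=\chi(\zeta(\xi)),\qquad\text{where }\zeta(\xi)_{ij}:=\xi(H_{N_i}\bar g_j),\quad\xi\in T^*.\tag{4}$$
The key observation is that, for every $\xi$,
$$\ker\zeta(\xi)\supseteq\Big\{c\in\mathbb R^n:\sum_jc_j\bar g_j=0\Big\}.\tag{5}$$

(a) Suppose that $\bar g_1,\dots,\bar g_n$ span a space of dimension less than $r$. By (5), $\zeta(\xi)\notin O_n$ for all $\xi$, so $\nu=0$ and $\bar f=0$. Taking $T=T_\lambda$ settles the functionals of rank less than $r$ and those in $D\setminus D_n$.

If $\lambda$ has rank $r$ and is not irreducible, apply the same observation to $T_\lambda/I$ for every nonzero ideal $I$. The class of $f$ in $T_\lambda$ then lies in $I_\lambda=0$.

(b) Let $\lambda\in D_n$ and $T=T_\lambda$. Whenever $\zeta(\xi)\in O_n$, both sides of (5) have dimension $n-r$, so $\ker\zeta(\xi)=y_n(\lambda)$. The function $\zeta\mapsto\phi(\ker\zeta)\chi(\zeta)$ belongs to $C_c^\infty(O_n;\mathbb C)$. By (4), using it in place of $\chi$ multiplies $\nu$ by the real number $\phi(y_n(\lambda))$. This defines $f^\phi$, independently of $\lambda$.

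(c) Write $T=T_\lambda$ and $I=I_\lambda$. Given $\theta\in T^*$ that is nonzero on $I$, we must find $f\in\mathcal K_n$ with $\theta(\bar f)\ne0$. By Lemma 4(b), choose $N\in\mathcal P_r$ such that $\psi=\theta\circ\bar N$ is non-polynomial on a coset of $I$. Its Fourier transform $\hat\psi$ is tempered, so it has some finite order $s$.

A compactly supported distribution of order at most $s$ annihilates every smooth function whose derivatives of order at most $s$ vanish on its support (Hörmander, 1983, Theorem 2.3.3). Suppose that $\hat\psi$ were supported in $I^\perp$. After localizing, its product with any $s+1$ linear forms vanishing on $I^\perp$ would be zero. All distributional derivatives of $\psi$ of order $s+1$ along $I$ would then vanish. By mollification, the continuous function $\psi$ would be polynomial on every coset of $I$.

Hence some $\xi_0\in\operatorname{supp}\hat\psi$ is nonzero on $I$. By Lemma 5(b), choose $N_1=\operatorname{id},N_2,\dots,N_r$ such that the functionals $\xi_0\circ H_{N_i}$ form a basis of $T^*$. Since $\bar g_1,\dots,\bar g_n$ span $T$, we have $\zeta(\xi_0)\in O_n$. The linear map $\xi\mapsto\zeta(\xi)$ is injective, as its first row shows.

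Choose a test function $\beta$ on $T^*$, supported in the neighborhood $\zeta^{-1}(O_n)$ of $\xi_0$, with $\langle\hat\psi,\beta\rangle=1$. By injectivity, there is $\chi\in C_c^\infty(O_n;\mathbb C)$ with $\chi\circ\zeta=\beta$. By (4) and Fourier inversion, $\nu$ has density $(2\pi)^{-r}\hat\beta$. Therefore
$$\theta(\bar f)=\operatorname{Re}\int\psi\,d\nu=(2\pi)^{-r}\ne0.$$

(d) Choose a real even $\chi_0\in C_c^\infty(\mathbb R^{r\times(n'-n)})$ with $\chi_0(0)=1$. The corresponding Schwartz function $\kappa_0$ is real and has integral one. The function $\chi(\zeta)\chi_0(\varepsilon\zeta')$ has compact support in $O_{n'}$. It yields the element
$$\iint\operatorname{Re}\kappa(t)\,\kappa_0(t')\,N\Big(\sum_{i,\,j\le n}t_{ij}b_{N_i,j}+\varepsilon\sum_{i,\,n<j\le n'}t'_{ij}b_{N_i,j}\Big)\,dt\,dt'$$
of $\mathcal K_{n'}$. This tends to $f$ as $\varepsilon\to0$, by dominated convergence. ∎

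### B.4 Induction on the rank

Define the seminorms
$$\|h\|_{r,k}:=\sup\{|\lambda(h)|:\lambda\in\Lambda_k\text{ of rank at most }r\}.$$
Keep $r,k\ge1$ fixed and put $k'=(r+2)k$.

**Lemma 7.** There is $c\ge1$ such that, for every $h\in\mathcal A$ and every $\lambda\in\Lambda_k$ of rank $r$,
$$\inf_{a\in I_\lambda}\ \max\big\{|\mu(\bar h-a)|:\mu\in\Lambda_k,\ \mu(\mathcal J_\lambda)=0\big\}\le c\,\|h\|_{r-1,k'}.$$

*Proof.* The functionals in the maximum form a compact symmetric set $F\subseteq T_\lambda^*$. The linear functionals dominated by the seminorm $a\mapsto\max_{\mu\in F}\mu(a)$ are those in the convex hull of $F$. By the Hahn–Banach theorem, the left side equals $\mu(h)$ for some $\mu$ in this hull that vanishes on $I_\lambda$.

By Carathéodory's theorem, $\mu$ is a convex combination of $r+1$ elements of $F$. We can therefore write
$$\mu(f)=\langle\xi,f(\mathbf v)\rangle\quad(f\in\mathcal A),\qquad\mathbf v\in K^{k'},\quad\xi\in W^{k'},\quad|\xi|\le1,$$
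where $\mathbf v$ also includes the $k$ points defining $\lambda$, with zero coefficients. Then $T_\lambda$ is a quotient of the subalgebra $R=\{f(\mathbf v):f\in\mathcal A\}$ of $W^{k'}$.

Let $I_\alpha\subseteq R$ be the preimages of the nonzero ideals of $T_\lambda$. Each has codimension at most $r-1$ in $R$. For a unit vector $\eta\perp I_\alpha$, the functional $f\mapsto\langle\eta,f(\mathbf v)\rangle/\sqrt{k'}$ thus lies in $\Lambda_{k'}$ and has rank at most $r-1$. Hence
$$\operatorname{dist}(h(\mathbf v),I_\alpha)\le\sqrt{k'}\,\|h\|_{r-1,k'}.$$

The intersection $\bigcap_\alpha I_\alpha$ is the preimage of $I_\lambda$, so it is orthogonal to $\xi$. Consequently $\mu(h)\le\operatorname{dist}(h(\mathbf v),\bigcap_\alpha I_\alpha)$. Lemma 2, applied to $W^{k'}$, concludes the proof. ∎

**Lemma 8.** If $h\in\mathcal A$ and $\varepsilon>c\|h\|_{r-1,k'}$, there is $f\in\mathcal F_{2r-1}$ with $\|h-f\|_{r,k}\le2\varepsilon$.

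*Proof.* Every $\mu\in Z\setminus D$ satisfies $|\mu(h)|<\varepsilon$. This is immediate if its rank is less than $r$, and follows from Lemma 7 if its rank is $r$ and $I_\mu=0$. By Lemma 6(a), for each $f\in\bigcup_n\mathcal K_n$ the set
$$E(f):=\{\mu\in Z:|\mu(h-f)|\ge\varepsilon\}$$
is therefore a compact subset of $D$. In particular, it lies in $D_n$ for all large $n$. If $E(0)$ is empty, take $f=0$.

*Local approximation.* Let $\lambda\in E(0)$. Lemmas 7 and 6(c) give $f_\lambda\in\bigcup_n\mathcal K_n$ such that no $\mu\in E(f_\lambda)$ has $\mathcal J_\mu=\mathcal J_\lambda$. For large $n$, consider the compact sets
$$\{\mu\in E(f_\lambda):y_n(\mu)=y_n(\lambda)\}.$$
They decrease, because $y_{n+1}$ determines $y_n$. Their intersection is empty by Lemma 3(c). So for some large $n$,
$$y_n(\lambda)\notin y_n(E(f_\lambda)).$$
With $f_\lambda$ fixed, this remains true on a neighborhood of $\lambda$ in $E(0)$, by continuity of $y_n$. On that neighborhood it then holds for all larger $n$.

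*Gluing.* Cover $E(0)$ by finitely many such neighborhoods, with associated networks $f_1,\dots,f_s$, and put $f_0=0$. For large $n$, all the sets $E(f_i)$ lie in $D_n$, and the open sets
$$\mathrm{Gr}_n\setminus y_n(E(f_i)),\qquad0\le i\le s,$$
cover $\mathrm{Gr}_n$. By Lemma 6(d), for large $n$ there are also $\tilde f_i\in\mathcal K_n$ with $\|\tilde f_i-f_i\|\le\varepsilon$. Fix such an $n$, take a smooth partition of unity $(\phi_i)$ subordinate to the cover, and set $f=\sum_i\tilde f_i^{\phi_i}\in\mathcal K_n$.

For $\mu\in D_n$, Lemma 6(b) gives
$$\mu(h-f)=\sum_i\phi_i(y_n(\mu))\,\mu(h-\tilde f_i).$$
A nonzero weight forces $\mu\notin E(f_i)$, so the sum has modulus at most $2\varepsilon$. For $\mu\in Z\setminus D_n$, we have $\mu(f)=0$ and $\mu\notin E(0)$, so $|\mu(h-f)|<\varepsilon$. ∎

*Proof of Theorem 1.* (1) Put $\mathcal F_{-1}=0$. We show by induction on $r$ that $\mathcal F_{2r-1}$ is dense in $\mathcal A$ for $\|\cdot\|_{r,k}$, for every $k$. For $r=0$ these seminorms vanish. For $r\ge1$, first subtract from $h$ an element of $\mathcal F_{2r-3}$ to make its $\|\cdot\|_{r-1,k'}$ seminorm arbitrarily small. Then apply Lemma 8.

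For a unit vector $\xi\in W_x$, the functional $h\mapsto\langle\xi,h(v)\rangle$ vanishes on the ideal $\{h:\pi_xh(v)=0\}$, which has codimension at most $m$. Hence $\|h\|\le\sqrt{|X|}\,\|h\|_{m,1}$, and so $\mathcal F_{2m-1}=\mathcal A$.

Since $K$ was arbitrary, $\mathcal C_{\hat\rho(\mathcal E)}\subseteq\mathcal U^{2m-1}_{\Sigma_0}(\mathcal E)$. The reverse inclusion holds because $\mathcal C_{\hat\rho(\mathcal E)}$ is a closed algebra containing $\mathcal E$.

(2) The operations are block-wise, so the spaces $\mathcal N^d(\omega,\omega')$ obey the recursion (1) inside a space of dimension at most $2m$. From $d=2m$ on, they are constant and are subalgebras. Apply part 1 to the encoder space $\mathcal N^d$, for each $d\ge2m$. ∎

## Appendix C: Norm Activations and Optimality

*Proof of Proposition 2.* All networks are $O(n)$-equivariant, which gives one inclusion. Regard $W$ as one block. The activation $\tau(u)=u/(1+|u|)$ is admissible by Proposition 1. By Theorem 1, it suffices to show that
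$$(h(v),h(w))\in R:=\{(f(v),f(w)):f\in\mathcal U^d\}$$
for every $O(n)$-equivariant $h$ and all $v,w\in V$.

Since $d\ge2n$, the space $R$ is a subalgebra. Its projections are $S=\operatorname{Span}(v_i)$ and $S'=\operatorname{Span}(w_i)$. Equivariance under the reflections in these subspaces gives $h(v)\in S$ and $h(w)\in S'$.

Neither $S$ nor $S'$ has a proper nonzero ideal, because $\langle u,\tau(u+a)-\tau(u)\rangle\ne0$ for nonzero orthogonal vectors $u$ and $a$. Consider the ideals $\{a:(a,0)\in R\}$ of $S$ and $\{b:(0,b)\in R\}$ of $S'$. If one of them is the whole space, then $R=S\times S'$ and we are done.

Otherwise both are zero, and $R$ is the graph of a linear bijection $Q:S\to S'$ with $Qv_i=w_i$. This map commutes with $\tau$, so it preserves norms and extends to an element of $O(n)$. Hence $h(w)=Qh(v)$, as required. ∎

*Proof of Theorem 3.* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. It remains to show that condition 3 fails when there is a polynomial factor $(S,I,J)$.

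Take $V=W\oplus\mathbb R$, with the trivial action on $\mathbb R$. Let $\mathcal E$ consist of the maps $(u,t)\mapsto(\alpha+\beta t)u$, with $\alpha,\beta\in\mathbb R$. The map $h(u,t)=e^tu$ agrees with an element of $\mathcal E$ at any two inputs. So $h\in\mathcal C_{\hat\rho(\mathcal U^d)}$ for every $d$.

Fix $a\in I\setminus J$. We claim that, for $f\in\mathcal N^d$, the curve $t\mapsto f(a,t)$ stays in one coset of $I$ in $S$, and is modulo $J$ a polynomial of degree at most $p^d$.

This is clear for $d=0$ and is preserved by linear combinations. For $u\in S^q$, an operation maps $u+I^q$ into $\tau(u)+I$. It induces a polynomial map $(I/J)^q\to S/J$, whose degree is at most $p$ by temperedness. This proves the claim by induction.

The degree bound passes to $\mathcal U^d$. Since $e^ta$ is not a polynomial modulo $J$, the map $h$ belongs to no $\mathcal U^d$. ∎

*Proof of Theorem 4.* Let $G$ act trivially. For $m=1$, take $V=W=\mathbb R$, $\Sigma=\{\tanh\}$ and the affine encoders.

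For $m\ge2$, take $W=\mathbb R^m$ and the three operations
$$u\mapsto e_1,\qquad Au=(0,u_1,\dots,u_{m-1}),\qquad\tau(u)=u_{m-1}\cos(u_m)\,e_1.$$
Every subalgebra contains $e_1$ and is invariant under $A$, so it equals $W$. A nonzero ideal is invariant under $A$, so it contains $e_m$. It then contains $\tau(e_{m-1}+\pi e_m)-\tau(e_{m-1})=-2e_1$, and equals $W$. Since $\tau$ is not a polynomial, this tempered set is admissible.

Let $V=\mathbb R^2$, with coordinates $(t,z)$. Let $\mathcal E$ consist of the maps
$$(\partial_t^{m-1}P,\dots,\partial_tP,P),\qquad P(t,z)=P_0(t)+zP_1(t),$$
where $P_0$ and $P_1$ are smooth and $2\pi$-periodic. The values of $\mathcal E$ at two inputs form the diagonal of $W\times W$ if the inputs differ by an integer multiple of $(2\pi,0)$. Otherwise they fill $W\times W$. Both spaces are subalgebras, so $\hat\rho(\mathcal U^d)$ does not depend on $d$. The map $h(t,z)=z^2e_m$ belongs to $\mathcal C_{\hat\rho}$.

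All networks are smooth and periodic in $t$. We first show that
$$\partial_tf_{i+1}=f_i\qquad\text{for }f\in\mathcal N^d\text{ and }d<i<m.\tag{6}$$
This holds for $d=0$. In the inductive step we have $i\ge2$. The constant operation and $\tau$ then have vanishing coordinates $i$ and $i+1$. For $Af$, the identity is (6) for $f$ with index $i-1$.

Call a scalar function $\varphi$ *balanced* if $\int_0^{2\pi}\varphi(t,z)\,dt$ is an affine function of $z$. We claim that $f_i$ is balanced whenever $f\in\mathcal N^d$ and $d\le m-2+i$. This holds for $d=0$. Suppose that $d+1\le m-2+i$, and consider the operations applied to $f\in\mathcal N^d$.

- If $i=1$, then $d\le m-2$. By (6), $\tau(f)_1=\partial_t\sin f_m$, which has integral zero. The other two operations have constant first coordinate.
- If $i\ge2$, the only new contribution is $(Af)_i=f_{i-1}$. It is balanced because $d\le m-2+(i-1)$.

This proves the claim. Balanced functions form a closed linear space, so the last coordinate of every element of $\mathcal U^{2m-2}$ is balanced. The function $z^2$ is not balanced, and therefore $h\notin\mathcal U^{2m-2}$. ∎
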